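# KEEP THE GRAPH WHEN YOU ADAPT: AN AM/GM LAW FOR OPTIMAL SEQUENTIAL VOTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that watches its votes can move compute to whichever step is in doubt, so it might have little use for a dependency graph. We determine what the graph is worth to the best such policy. For $n$ dependent sub-problems sharing a hard budget of $B$ votes, we find the minimum expected number of corrupted nodes up to a factor $1+o(1)$ as $B\to\infty$. The result holds on every DAG and covers plurality voting with finitely many unknown accuracy levels. An index rule that does not know $B$ attains the minimum. Its gain over the best graph-blind adaptive policy converges to the arithmetic mean of the reach weights divided by their geometric mean, times an explicit rounding factor. That factor is one for non-lattice evidence, and between 1 and 1.021 for plurality with top-two odds of two. Thus feedback changes the error exponent but preserves the value of the graph. With a perfect verifier the geometric mean is replaced by the minimum, and with uniformly distributed vote probabilities the gain disappears.

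## 1 INTRODUCTION

A model is sampling answers to the steps of a long calculation. At the first step, on which all the others rest, the leading answer is six votes ahead. At a final formatting step it is two votes ahead. The formatting step is more likely to be wrong, but the first step would do more damage. How many votes of margin is that damage worth, and how much does a policy lose by ignoring it?

Anonymous (2026) answer the second question for allocations fixed in advance. Let $w_v$ be the number of nodes that an error at $v$ corrupts. For a common exponential error curve and continuous, unclipped budgets, they show that water-filling improves a surrogate loss by exactly $\mathrm{AM}(w)/\mathrm{GM}(w)$. They study adaptive policies empirically, and their Table 3 contains a suggestive coincidence. Across three models, the graph improves static allocation by factors of 1.13, 1.07 and 1.12. It improves adaptive allocation by 1.13, 1.08 and 1.12.

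We ask whether the AM/GM law survives when both competitors are *optimal adaptive policies*. The static calculation does not extend. A node no longer has its own error curve, because a slow decision at one node takes votes from all the others. Error exponents cannot settle the question either, since the graph changes the loss by at most a factor $n$. We need the leading constant of an optimal control problem whose value is exponentially small.

**Contributions.** We compute that constant and derive the value of the graph from it.

1. **The adaptive optimum and a rule attaining it.** We obtain exact asymptotics for the true loss, with a lower bound against all adaptive policies. For plurality, the rule samples the node minimizing its vote margin minus $(1+1/n)\ln w_v/\ln(p_1/p_2)$, where $p_1,p_2$ are the two largest answer probabilities.
2. **An adaptive AM/GM law.** The limiting gain over the best blind policy is $\mathrm{AM}(w)/\mathrm{GM}(w)$, times a rounding factor that we compute. For non-lattice evidence, the static formula for the cost of proxy weights also carries over.
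3. **Boundary cases.** A perfect verifier gives gain $\mathrm{AM}(w)$, and knowing a single sink suffices to obtain it. Uniformly distributed vote probabilities give gain one.

**Roadmap.** Section 3 specifies votes and policies. Section 4 states the law, Section 5 gives the boundary cases, and Section 6 discusses scope. Appendix A contains all proofs.

## 2 RELATED WORK

**Adaptive self-consistency.** Voting over sampled solutions (Wang et al., 2023) can be made cheaper by moving samples between questions. Recent policies use an optimistic knowledge gradient (Chen et al., 2013; Liu et al., 2026) or a learned marginal gain (Wang et al., 2026). These methods treat separate questions. Our propagation model, reach weights and static benchmarks come from Anonymous (2026).

**Thresholding bandits.** Locatelli et al. (2016) and Tao et al. (2019) classify several distributions under one budget. The closest work is Ouhamma et al. (2021), who minimize a weighted number of errors. Their upper and lower bounds have water-filling form, and they observe that adaptive rules can beat the static oracle. They allow arbitrary unknown gaps, but their two bounds differ in the exponent and so do not determine the value of the weights. We assume a finite prior and match the bounds up to $1+o(1)$.

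**Active hypothesis testing.** Nitinawarat et al. (2013) bound the optimal fixed-budget exponent. Building on Komiyama et al. (2022), Vijayan (2025) characterizes it as the value of a differential game. For our product structure we obtain a closed form and the prefactor, an adaptive analogue of the refinement of Bahadur & Ranga Rao (1960). For two nodes and binary votes, our exponent is the zero-rate feedback exponent of Berlekamp (1964).

**Index policies.** One step of our proof is a scheduling problem in which idle nodes pay a cost, as in the tax problem of Varaiya et al. (1985). Its potential function adapts the integral in Whittle's (1980) proof of the Gittins index theorem. That theorem concerns discounted rewards, so a separate argument is needed to show that knowing the deadline does not help.

## 3 SETUP

**Graph and loss.** A task is a DAG on $n\ge2$ nodes. A wrong answer at $v$ corrupts $v$ and all its descendants, $w_v$ nodes in total. The loss $\mathcal L$ is the expected number of corrupted nodes, each counted once.

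**Votes.** Nodes have independent hidden states, drawn from a known positive prior $\pi^0$ on a finite set $\Theta$. State $i$ determines the correct answer $a(i)$ and the law $P_i$ of the node's i.i.d. votes. The $P_i$ are distinct and have full support on a finite alphabet. States *conflict* if their answers differ, and we assume that some do.

**Policies.** A policy requests $B$ votes one at a time and then answers every node. It may randomize and may use $B$, the graph and all earlier votes. Write $V(B)$ for the least achievable loss. Write $V_{\rm blind}(B)$ for the least loss when nodes are assigned to graph positions by a uniformly random permutation hidden from the policy.

**Hardest pairs.** For conflicting $i,j$, define

$$s=\frac1{n+1},\qquad \beta_{ij}=\sum_o P_i(o)^{1-s}P_j(o)^s,\qquad Q_{ij}=\frac{P_i^{1-s}P_j^s}{\beta_{ij}}.$$

Let $\beta=\max\beta_{ij}<1$, and call the ordered pairs attaining it *hardest*.

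**Assumption 1** (Symmetric hardest pairs). If $(i,j)$ is hardest, then so is $(j,i)$, and $\pi_i^0=\pi_j^0$. The law of $\xi=\ln(P_i/P_j)$ under $Q_{ij}$ is the same for all hardest pairs.

The support of $\xi$ is then symmetric about zero. The model is *lattice* if this support lies in $\ell\mathbb Z$ for some $\ell>0$, and we take the largest such $\ell$. It is *periodic* if, in addition, every value is an odd multiple of $\ell$. The following models satisfy the assumption (Appendix A.1).

- *Plurality.* Answer probabilities $p_1>p_2\ge\dots\ge p_K>0$ are assigned to $K$ options uniformly at random, and the most probable option is correct. Here $\ell=\ln(p_1/p_2)$.
- *Unknown accuracy.* A uniformly chosen correct option has probability $q$, and the other $K-1$ share the rest equally. Each node draws its own hidden $q$ from any prior on a finite subset of $(1/K,1)$.
- *Votes with confidence.* The answer is a fair bit. Each vote carries an independently drawn confidence level $k$ and is correct with probability $q_k\in(\frac12,1)$.

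The first two models are periodic only for $K=2$. The third is non-lattice whenever two of the numbers $\ln(q_k/(1-q_k))$ have an irrational ratio.

## 4 ALLOCATION WITH FEEDBACK

For a node with posterior $\pi$, let $i$ be the most probable state and $j$ the most probable state conflicting with it. The node's *lead* is $x=\ln(\pi_i/\pi_j)$. For plurality this is $\ell$ times the difference between the two largest vote counts. The *index rule* gives the next vote to a node minimizing

$$y_v=x_v-\frac{n+1}{n}\ln w_v, \tag{1}$$

and finally returns each node's most probable answer. It uses neither labels nor the value of $B$.

Put $\rho(w)=1$ in the non-lattice case. In the lattice case, with braces denoting fractional parts, put

$$\rho(w)=\int_0^1\exp\Big(s\ell\sum_v\Big(\frac12-\Big\{h+\frac{\ln w_v}{(1-s)\ell}\Big\}\Big)\Big)\,dh .$$

This factor records that leads confined to a lattice cannot balance the indices exactly.

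**Theorem 1** (Optimal adaptive loss). *Suppose Assumption 1 holds and the model is not periodic. There is a constant $C_*>0$, depending only on $n$ and the vote model, such that on every DAG*

$$V(B)\sim C_*\,\rho(w)\,\mathrm{GM}(w)\,\beta^B\qquad(B\to\infty).$$

*The index rule has loss $(1+o(1))V(B)$.*

Equation (11) gives $C_*$. The heuristic behind the result is as follows. On the rare runs that dominate the loss, evidence accumulates slowly at all nodes, and then the lead at one node $u$ collapses. Relative to $\beta^B$, the two stages contribute factors $e^{s\sum_vx_v}$ and $e^{-(1-s)x_u}$. They balance when $ns=1-s$. The product over $u$ of the weighted contributions is then $\prod_uw_u$, whatever the leads are. A policy can shift risk between nodes but cannot change this product.

**Corollary 2** (Adaptive AM/GM law). *Under the conditions of Theorem 1,*

$$\lim_{B\to\infty}\frac{V_{\rm blind}(B)}{V(B)}=\frac{\mathrm{AM}(w)}{\mathrm{GM}(w)}\cdot\frac{\rho(\mathbf 1)}{\rho(w)}.$$

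*The last factor equals one in the non-lattice case. In the lattice case it lies between $1$ and $\sinh(\ell/2)/(\ell/2)$.*

For the seven-node complete binary tree and plurality with $K\ge3$ and $p_1=2p_2$, the limit lies between 1.343 and 1.371. The static formula gives 1.344.

### 4.1 PROXY WEIGHTS AND PARITY

**Corollary 3** (Adaptive cost of proxy weights). *Under Assumption 1 in the non-lattice case, run the index rule with positive weights $d$ in place of $w$. Its loss divided by $V(B)$ tends to $\mathrm{AM}(w/d)/\mathrm{GM}(w/d)$.*

This extends Corollary 7 of Anonymous (2026) to feedback and to the true loss. It also shows that the coefficient in (1) matters. The natural priority $w_ve^{-x_v}$, reach times the odds of error, corresponds to $d=w^{n/(n+1)}$. In the non-lattice case it is strictly suboptimal whenever the graph has an edge.

Binary majority is periodic, and there we obtain two-sided bounds.

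**Proposition 4** (Periodic votes). *Under Assumption 1 in the periodic case, divide either $V(B)$ or the loss of the index rule by $C_*\rho(w)\mathrm{GM}(w)\beta^B$. All limit points lie in $[2\beta/(1+\beta),\,2/(1+\beta)]$. Hence Corollary 2 holds for limit points, up to a factor between $\beta$ and $1/\beta$.*

For a fixed vote model, $1/\beta=1+O(1/n)$.

## 5 WHEN THE LAW CHANGES

Our model has two essential features: no vote is conclusive, and conflicting states cannot be arbitrarily similar. Dropping either can change the answer.

**Proposition 5** (Perfect verifier). *Suppose each sample independently passes a test with a common probability $q\in(0,1)$, and a node errs exactly when none of its samples passes. Then $V_{\rm blind}(B)/V(B)\to\mathrm{AM}(w)$. Sampling each node until it passes, with a sink last, is asymptotically optimal.*

**Proposition 6** (Near ties). *Suppose votes at $v$ are Bernoulli$(\theta_v)$, the $\theta_v$ are independent and uniform on $[0,1]$, and the correct answer is whether $\theta_v>\frac12$. Then $V(B)\sim V_{\rm blind}(B)\sim n\,\mathrm{AM}(w)/\sqrt{2\pi B}$.*

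Since $\min_vw_v=1$, the three gains divide $\mathrm{AM}(w)$ by the minimum, the geometric mean and the arithmetic mean of the weights.

## 6 DISCUSSION

**When does feedback replace structure?** The answer depends on how failures arise. With a verifier, the budget typically runs out at the last node, so it suffices to make that node harmless. Out-degree already provides this information. With near ties, a single node defeats the entire budget, and reallocation cannot save it. In the finite voting model, a failure involves slow evidence at every node, and every weight enters the answer.

**Limitations.** The limits hold for fixed $n$ and are not uniform in $n$. The three-vote experiments that prompted our question lie outside this regime, and we report no new experiments. Nodes share a known prior. As in the original loss model, votes describe a node on a correct input, with no charge for recomputation when a parent's answer changes. We do not determine the exact constant for periodic votes or treat asymmetric hardest pairs.

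**Conclusion.** The AM/GM ratio, first derived for a static surrogate, also measures what dependency information is worth to an optimal sequential voter under the true loss. A fixed logarithmic offset to each lead captures all of that value.

## A PROOFS

Constants $C,c>0$ may change between occurrences and never depend on $B$ or the policy. We take $B$ large. Put $\alpha=1/\beta-1$ and $\Delta=\max_{i,j,o}\ln(P_i(o)/P_j(o))$. One vote changes a lead by at most $\Delta$. We use $1-s=ns$ throughout. Sections A.2–A.7 assume that the model is not periodic.

### A.1 THE THREE EXAMPLES

For plurality, fix $P_i$ and maximize $\sum P_i^{1-s}P_j^s$ over rearrangements $P_j$ with a different top option. That option must have $P_i$-probability $p_2$, since otherwise an exchange increases the sum. By the rearrangement inequality, the remaining entries must be ordered like those of $P_i$. The hardest pairs therefore exchange $p_1$ with one copy of $p_2$. This gives Assumption 1, with $\xi\in\{0,\pm\ell\}$, where zero occurs exactly when $K\ge3$. The same exchange argument applied to the log-likelihood identifies the lead.

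For unknown accuracy, $P_i/P_j$ is uniquely largest at option $a(i)$ and uniquely smallest at $a(j)$. Raising either state's accuracy thus moves mass to the coordinate where the corresponding partial derivative of $\beta_{ij}$ is smallest. So $\beta_{ij}$ strictly decreases in both accuracies. The hardest pairs are those of the plurality model with the lowest accuracy.

The confidence model has two states, which are exchanged by flipping every vote. □

### A.2 REDUCTION TO IDLE TIME

Given the history, node states are independent. Returning each node's most probable answer is therefore optimal, for blind policies too. We restrict attention to policies that do this and use all $B$ votes. Define

$$L_w=\sum_uw_u\mathbb P(u\text{ errs}),\qquad L^-_w=\sum_uw_u\mathbb P(\text{only }u\text{ errs}).$$

For reach weights, $L_w^-\le\mathcal L\le L_w$. Theorem 1 thus follows from the next statement.

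**Proposition 7** (Weighted form). *Fix any positive weights and put $\Lambda=C_*\rho(w)\mathrm{GM}(w)\beta^B$. Every sequence of policies has $L_w^-\ge(1-o(1))\Lambda$. The index rule has $L_w\le(1+o(1))\Lambda$.*

Let $\varepsilon(\pi)$ be the posterior error probability of the most probable answer. For any conflicting $i,j$,

$$\min(\pi_i,\pi_j)\le\varepsilon(\pi)\le\sum_{\{k,l\}\text{ conflicting}}\min(\pi_k,\pi_l). \tag{2}$$

For the upper bound, use the answer of the most probable state. Note that $\varepsilon\ge e^{-x}/|\Theta|$ and $1-\varepsilon\ge1/|\Theta|$.

Let $\phi_T(\pi)$ be the expected value of $\varepsilon$ after $T$ further votes at the node, and let $\delta_T=\phi_{T-1}-\phi_T\ge0$. Write $\pi_u(t)$ for the posterior at $u$ after $t$ votes in total, and $A_t$ for the node sampled next. The other nodes are *idle*. The conditional increment of $\phi_{B-t}(\pi_u(t))$ is zero if $A_t=u$, and is $\delta_{B-t}(\pi_u(t))$ otherwise. Hence

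$$L_w=\phi_B(\pi^0)\sum_uw_u+\mathbb E\sum_{t<B}\sum_{u\ne A_t}w_u\delta_{B-t}(\pi_u(t)). \tag{3}$$

Each $1-\varepsilon(\pi_v(t))$ is a submartingale, and only one posterior changes per step. So $\sum_uw_u\phi_{B-t}(\pi_u(t))\prod_{v\ne u}(1-\varepsilon(\pi_v(t)))$ is a submartingale, with terminal mean $L_w^-$. Summing its increments gives

$$L_w^-\ge\mathbb E\sum_{t<B}\sum_{u\ne A_t}w_u\delta_{B-t}(\pi_u(t))\prod_{v\ne u}\big(1-\varepsilon(\pi_v(t))\big). \tag{4}$$

Optional stopping gives, for every stopping time $\sigma\le B$,

$$L_w^-\ge c\,\mathbb E\max_u\phi_{B-\sigma}(\pi_u(\sigma)). \tag{5}$$

### A.3 A CHANGE OF MEASURE

Assumption 1 gives $\mathbb Ee^{s\xi}=1/\beta$ and $\mathbb Ee^{-(1-2s)\xi}=1$. Since $s<\frac12$, strict Jensen gives $\mu:=\mathbb E\xi>0$.

Let $U(\pi)=\sum_{(i,j)\text{ hardest}}\pi_i^{1-s}\pi_j^s$ and $U_0=U(\pi^0)$. Under a new law $\mathbb Q$, each node independently draws a hidden hardest pair $(i,j)$ with probability $\pi^0_i/U_0$. It then draws an i.i.d. stream of votes from $Q_{ij}$. A string of $b$ votes with $\mathbb P$-probability $P$ and posterior $\pi$ has $\mathbb Q$-probability $P\,U(\pi)/(U_0\beta^b)$. Thus, under any policy, on histories of length $t$,

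$$\frac{d\mathbb P}{d\mathbb Q}=\frac{\beta^tU_0^n}{\prod_vU(\pi_v(t))}. \tag{6}$$

Let $X_v=\ln(\pi_i/\pi_j)$ for the hidden pair at $v$. It starts at zero and gains an independent copy of $\xi$ whenever $v$ is sampled.

Let $\mathcal G$ be the event that, in every stream, every log-likelihood-ratio sum between two states stays within $B^{2/3}$ of its mean, given the hidden pair, for the first $B$ votes. By Hoeffding's inequality, $\mathbb Q(\mathcal G^c)\le Ce^{-cB^{1/3}}$.

Put $\eta=e^{-\sqrt B}$. Call a posterior *regular* for a hardest pair $(i,j)$ if $\pi_k\le\eta\pi_i$ for all $k\ne i$, and $\pi_k\le\eta\pi_j$ for all $k\ne j$ conflicting with $i$. Finally, let $S_T$ be a sum of $T$ independent copies of $\xi$, and set

$$F(z)=\min(e^{(1-s)z},e^{-sz}),\qquad k_T(x)=\mathbb EF(x-S_T).$$

**Lemma 8** (One node).

*(a) On $\mathcal G$, a node with $b\ge B^{3/4}$ votes is regular for its hidden pair, and its lead is $X_v=\mu b+O(B^{2/3})$.*

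*(b) At every posterior, $U\le Ce^{-sx}$ and $\phi_T\le C\beta^Te^{-(1-s)x}$.*

*(c) At a regular posterior, uniformly in $T$,*

$$\varepsilon=O(\eta),\qquad U=e^{-sx}(1+O(\eta^s)),\qquad \phi_T=\beta^Te^{-(1-s)x}\big(k_T(x)+O(\eta^s)\big).$$

*Proof.* (a) Put $\mathrm{KL}_k=\mathrm{KL}(Q_{ij}\|P_k)$. For conflicting $k,l$,

$$(1-s)\mathrm{KL}_k+s\,\mathrm{KL}_l=\mathrm{KL}(Q_{ij}\|Q_{kl})-\ln\beta_{kl}.$$

This is minimized at $(i,j)$. Changing exactly one member of the pair changes $Q_{kl}$, so it strictly increases the right side. Also $\mathrm{KL}_j-\mathrm{KL}_i=\mu>0$. Hence $i$ uniquely minimizes $\mathrm{KL}_k$, and $j$ uniquely minimizes it among states conflicting with $i$. The mean of $\ln(P_k/P_l)$ is $\mathrm{KL}_l-\mathrm{KL}_k$, which proves the claim.

(b) Every conflicting pair has a member $l$ with $\pi_l\le e^{-x}$. This bounds $U$. For $\phi_T$, use (2) and the following bound on a sum over vote strings:

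$$\sum\min(\pi_kP_k^{\otimes T},\pi_lP_l^{\otimes T})\le\beta^T\pi_k^s\pi_l^{1-s}.$$

(c) Name each conflicting pair so that $l$ conflicts with $i$. Then $\pi_k\le\pi_i$ and $\pi_l\le\pi_j$. Unless $(k,l)=(i,j)$, one of these inequalities gains a factor $\eta$. The last display therefore puts all other pairs into the error term for $\phi_T$. Changing measure to $Q_{ji}$ shows that $\{i,j\}$ contributes exactly $\beta^T\pi_i^s\pi_j^{1-s}k_T(x)$. Moreover $\pi_i=1-O(\eta)$.

The same comparison handles the terms $\pi_k^{1-s}\pi_l^s$ of $U$. The reversed terms are at most $\pi_j^{1-s}\pi_i^s\le\eta^{1-2s}\pi_i^{1-s}\pi_j^s$, and $1-2s\ge s$. □

Define $\omega_T=k_{T-1}/\beta-k_T$ and $g_u(y)=\exp\big(s\sum_v(y_v-y_u)\big)$. By (1),

$$w_u\,e^{-(1-s)x_u+s\sum_vx_v}=\mathrm{GM}(w)\,g_u(y).$$

So whenever all nodes are regular at time $t$, (6) and Lemma 8 give

$$\frac{d\mathbb P}{d\mathbb Q}\,w_u\delta_{B-t}(\pi_u)=(1+o(1))\,U_0^n\,\mathrm{GM}(w)\,\beta^B\,g_u(y)\big[\omega_{B-t}(x_u)+O(\eta^s)\big]. \tag{7}$$

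**Local limits.** Let $\varphi$ be the centered normal density with variance $\mathrm{Var}\,\xi$. We use the following local limit theorems, which hold uniformly in $z$.

- If $\xi$ lies in no shifted lattice, then $\sqrt T\,\mathbb P(S_T\in[z,z+u))=u\varphi((z-\mu T)/\sqrt T)+o(1)$ for each fixed $u>0$ (Stone, 1965).
- If differences of values of $\xi$ generate $u\mathbb Z$, the same expression equals $\sqrt T\,\mathbb P(S_T=z)$ on the coset containing $S_T$ (Gnedenko & Kolmogorov, 1954).

By symmetry of the support, non-lattice models fall under the first statement. Lattice models fall under the second, with $u=\ell$, or $u=2\ell$ if periodic.

Both statements imply that unit intervals have probability $O(T^{-1/2})$. Since $F$ is continuous and $F(z)\le e^{-s|z|}$, approximation by step functions gives

$$\sqrt T\,k_T(x)=\kappa\,\varphi\big((x-\mu T)/\sqrt T\big)+o(1). \tag{8}$$

Here $\kappa=\int F$ in the non-lattice case. In the lattice case, $\kappa=\ell\sum_{m\in\mathbb Z}F(m\ell)$ and $x\in\ell\mathbb Z$.

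For $T\ge1$ we also have

$$|\omega_T(x)|\le CT^{-1/2}\exp\big(-c|x-\mu T|/\sqrt T\big). \tag{9}$$

Indeed, if $S_T\in[z,z+1]$, one half of the sum deviates from its mean by at least $(|z-\mu T|-1)/2$. Apply Hoeffding's inequality to that half and the unit-interval bound to the other. Summing against $F$ bounds $k_T$, and likewise $k_{T-1}$.

### A.4 THE COST OF IDLE NODES

Equations (3) and (7) suggest the running cost $f(y,v)=\sum_{u\ne v}g_u(y)$. We now find its least long-run value.

Let $R(z)=\mathbb E\exp(s(S_\nu-z))$, where $\nu=\min\{m\ge0:S_m\ge z\}$. Put $\gamma(z)=e^{-sz}$ and $r=R-\gamma\ge0$. For $z\le0$ we have $r(z)=0$. For $z>0$ we have $1\le R(z)\le e^{s\Delta}$ and $R(z)=\mathbb ER(z-\xi)$.

For a walk with positive drift and bounded steps, the overshoot converges in law as the level grows, along the lattice if there is one (Gut, 2009, Chapter 3). Hence $R(z)-R_\infty(z)\to0$, where, for some $R_*>0$,

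$$R_\infty(z)=R_*\ \ \text{(non-lattice)},\qquad R_\infty(z)=R_*e^{s\ell(\lceil z/\ell\rceil-z/\ell-1/2)}\ \ \text{(lattice)}.$$

The function $\Pi(h)=\prod_vR_\infty(h+\ln w_v/(1-s))$ is constant or periodic, with mean $R_*^n\rho(w)$. Define

$$J=\int_0^\infty r(z)e^{-(n-1)sz}\,dz,\qquad \bar f=\frac{R_*^n\rho(w)}{\alpha J}, \tag{10}$$

$$C_*=s\kappa\,(U_0R_*)^n/J. \tag{11}$$

For plurality these are elementary. The number $U_0$ is the multiplicity of $p_2$, while $R_*=e^{s\ell/2}$ and $J=(e^{s\ell}-1)/\big((1-s)(1-e^{-(1-2s)\ell})\big)$.

Write $y_{(1)}\le\dots\le y_{(n)}$ for the ordered coordinates and $D(y)=y_{(n)}-y_{(2)}$. Let $\nabla_v\Phi(y)=\mathbb E\Phi(y')-\Phi(y)$, where $y'$ adds $\xi$ to coordinate $v$. Primes denote values at $y'$. In the lattice case we restrict to $y_v+\ln w_v/(1-s)\in\ell\mathbb Z$.

**Lemma 9** (Potential). *For all $\zeta,D_0>0$ there is a function $\Phi$ such that $\Phi(y)-\bar f\,y_{(n)}$ is bounded and*

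$$\nabla_v\Phi\le(1+\zeta)f(y,v)+\zeta\qquad\text{for all }y,v.$$

*If $y_v$ is minimal and $D(y)\le D_0$, then also $\nabla_v\Phi\ge(1-\zeta)f(y,v)-\zeta$.*

*Proof. Step 1: an exact inequality.* A subscript $u$ on $R$, $\gamma$ or $r$ means evaluation at $h-y_u$. Set

$$I(h,y)=\prod_uR_u-\prod_u\gamma_u-\sum_ur_u\prod_{k\ne u}\gamma_k .$$

This is the part of the expansion of $\prod_u(\gamma_u+r_u)$ with at least two factors $r$. So $I\ge0$, and $I=0$ for $h\le y_{(2)}$. Since $\nabla_v\gamma_v=\alpha\gamma_v$, collecting the terms that form $R_v$ gives

$$\nabla_vI=(\nabla_vR_v)\Big(\prod_{u\ne v}R_u-\prod_{u\ne v}\gamma_u\Big)-\alpha\sum_{u\ne v}r_u\prod_{k\ne u}\gamma_k .$$

For $h>y_v$ we have $\nabla_vR_v=0$. For $h\le y_v$ we have $\nabla_vR_v\ge\alpha\gamma_v>0$. The first term is therefore nonnegative, and it vanishes identically if $y_v$ is minimal. Substituting $z=h-y_u$ gives $\int r_u\prod_{k\ne u}\gamma_k\,dh=Jg_u(y)$. Thus

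$$\int_{\mathbb R}\nabla_vI\,dh\ge-\alpha Jf(y,v),\quad\text{with equality if }y_v\text{ is minimal}. \tag{12}$$

*Step 2: a moving cutoff.* For large $M$, let $H=y_{(n)}+M$, $W=\int_{-\infty}^HI\,dh$ and $\Gamma=\int_0^H\Pi\,dh$. Then

$$\nabla_v(W-\Gamma)=\int_{-\infty}^H\nabla_vI\,dh+\mathbb E\int_H^{H'}\big(I(h,y')-\Pi(h)\big)\,dh .$$

The omitted integral $\int_H^\infty|\nabla_vI|\,dh$ is $O(e^{-sM})$. In the last term, $|H'-H|\le\Delta$ and every argument $h-y'_u$ is at least $M-\Delta$. Its integrand therefore tends to zero uniformly as $M\to\infty$. By (12), uniformly in $y$,

$$\nabla_v(\Gamma-W)\le\alpha Jf(y,v)+o_M(1), \tag{13}$$

with equality up to $o_M(1)$ if $y_v$ is minimal.

*Step 3: making the correction bounded.* Put $G=\exp\big(s\sum_u(y_u-y_{(2)})^+\big)$, so that $e^{sD}\le G\le e^{nsD}$. We have $I\le C\exp(s\sum_u(y_u-h)^+)$. This is at most $CGe^{-s(h-y_{(2)})}$ on $[y_{(2)},y_{(n)}]$ and at most $C$ above it. Hence $0\le W\le C_MG$.

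With $\lambda=(1-\epsilon D)^+$, the product $\lambda W$ is bounded, and

$$\nabla_v(\Gamma-\lambda W)=\lambda\nabla_v(\Gamma-W)+(1-\lambda)\nabla_v\Gamma-\mathbb E[(\lambda'-\lambda)W'].$$

If $y_v<y_{(2)}-\Delta$, the step changes neither $H$ nor $D$, and the last two terms vanish.

Otherwise $f(y,v)\ge e^{-s\Delta}G$. Indeed, either some $u\ne v$ is minimal and has $g_u\ge G$, or $v$ is the unique minimum and the second-lowest node has $g_u=Ge^{-s(y_{(2)}-y_v)}$. Since $G'\le CG$, the last two terms are then at most $C\epsilon D+C_M\epsilon G\le C'_M\epsilon f(y,v)$ in absolute value.

Take $\Phi=(\Gamma-\lambda W)/(\alpha J)$ and apply (13), choosing $M$ large and then $\epsilon$ small. Finally, $\Gamma-R_*^n\rho(w)y_{(n)}$ is bounded. □

### A.5 THE CRITICAL WINDOW

By (8) and (9), the weight $\omega_{B-t}$ is concentrated where a lead is near $\mu(B-t)$. A policy that knows $B$ might try to take different nodes through this region at different times. The next lemma rules this out for every competitive policy. We write $o_{\mathbb Q}$ for estimates in $\mathbb Q$-probability.

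Fix $A>1$ and put

$$\tau=\min\{t:\min_vx_v(t)\ge\mu(B-t)-A\sqrt B\},\qquad N=\lceil2A(1-s)\sqrt B/\mu\rceil .$$

Leads are nonnegative, so $\tau\le B$.

**Lemma 10** (Window). *Suppose $L_w^-=O(\beta^B)$. With $\mathbb Q$-probability tending to one, all nodes are regular for their hidden pairs throughout $[\tau,\tau+N]$. Moreover $B-\tau=sB+o_{\mathbb Q}(B)$, and uniformly in $v$ and $0\le m\le N$,*

$$x_v(\tau+m)=\mu(B-\tau)-A\sqrt B+\mu m/n+o_{\mathbb Q}(\sqrt B).$$

*Proof.* By (5), (6) and Lemma 8(b), every stopping time $\sigma\le B$ satisfies

$$\mathbb E_{\mathbb Q}\Big[\beta^{\sigma-B}e^{s\sum_vx_v(\sigma)}\max_u\phi_{B-\sigma}(\pi_u(\sigma))\Big]\le C. \tag{14}$$

First take $\sigma=B$. If $\tau>(1-\epsilon)B$, some final lead is at most $(\mu+\Delta)(\epsilon B+1)$. On $\mathcal G$, the most sampled node has final lead at least $\mu B/(2n)$. Since $\varepsilon\ge ce^{-x}$, the integrand in (14) is then exponentially large, for a small fixed $\epsilon$. So with probability tending to one, $\mathcal G$ holds and $\tau\le(1-\epsilon)B$. We work on this event.

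At time $\tau$ every lead is at least $cB$, so every node has at least $B^{3/4}$ votes. By Lemma 8(a), all nodes are regular from then on, with $x_v=X_v$. Bounded increments give $\min_vx_v(\tau)=\mu(B-\tau)-A\sqrt B+O(1)$. They also keep the least lead within $O(\sqrt B)$ of $\mu(B-t)$ throughout the window.

Now let $\sigma$ be the first time in the window at which two leads differ by more than $B^{1/4}$, or $B$ if there is none. If there is one, apply Lemma 8(c) and (8) to the node with the least lead. The integrand in (14) is at least

$$cB^{-1/2}\exp\Big(s\sum_v(x_v-\min_ux_u)\Big)\ge cB^{-1/2}e^{sB^{1/4}}.$$

So, with probability tending to one, all leads stay within $B^{1/4}$ of their average.

Under every policy, $\sum_vX_v(t)$ is a random walk with step law $\xi$. At time $\tau$ this gives $\mu\tau/n=\mu(B-\tau)+o_{\mathbb Q}(B)$, which determines $\tau$. The law of large numbers for the next $N$ steps gives the last claim. □

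### A.6 PROPOSITION 7 AND THEOREM 1

**The window sum.** Suppose $L_w^-=O(\beta^B)$, and set

$$\Sigma_A=\sum_{t=\tau}^{\tau+N-1}\sum_{u\ne A_t}g_u(y(t))\,\omega_{B-t}(x_u(t)).$$

Let $\psi(z)=s^{-1/2}\varphi(z/\sqrt s)$, a probability density. By Lemma 10 and (8), uniformly over $u$ and over $t=\tau+m$ in the window,

$$\omega_{B-t}(x_u(t))=(1+o_{\mathbb Q}(1))\,\frac{\alpha\kappa}{\sqrt B}\,\psi\Big(-A+\frac{\mu m}{(1-s)\sqrt B}\Big). \tag{15}$$

Divide the window into a fixed number of nearly equal blocks. Apply Lemma 9 to the process $Y_v=X_v-\ln w_v/(1-s)$, which equals $y$ in the window with probability tending to one.

The increments of $\Phi(Y(t))$ are bounded. Over a block of length $N'$, its conditional increments therefore sum to its actual change plus $o_{\mathbb Q}(N')$. By Lemma 10, that change is $\bar f\mu N'/n+o_{\mathbb Q}(N')$. Since $\zeta$ is arbitrary,

$$\sum_{t\in\text{block}}f(y(t),A_t)\ge\big(\bar f\mu/n-o_{\mathbb Q}(1)\big)N'.$$

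Combine this with (15) and refine the blocks. The Riemann sums give

$$\Sigma_A\ge\alpha\kappa\cdot\frac{\bar f\mu}{n}\cdot\frac{1-s}{\mu}\int_{-A}^A\psi-o_{\mathbb Q}(1)=\frac{C_*\rho(w)}{U_0^n}\int_{-A}^A\psi-o_{\mathbb Q}(1). \tag{16}$$

If the policy always samples a minimal $y_v$ and keeps $D$ bounded, the second part of Lemma 9 gives equality up to $o_{\mathbb Q}(1)$.

**Lower bound.** It suffices to consider subsequences with $L_w^-=O(\beta^B)$. Change measure term by term in (4). All terms are nonnegative, so we may keep only the window, on the event where the preceding estimates hold. There the products in (4) tend to one, and by (15) the $O(\eta^s)$ in (7) is negligible relative to $\omega$. Equations (7) and (16) give $\liminf L_w^-/\Lambda\ge\int_{-A}^A\psi$. Let $A\to\infty$.

**Upper bound.** The index rule moves only a minimal coordinate. Consequently $y_{(n)}$ and $y_{(2)}$ never decrease, and $D(y(t))\le\max(D(y(0)),\Delta)$. Every idle node therefore has $y_u=y_{(n)}+O(1)$ and $g_u\le C$. We split (3) into three parts.

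*Early times.* By strict Cauchy–Schwarz, $\beta_0:=\max\sum_o\sqrt{P_k(o)P_l(o)}<\beta$, where the maximum is over conflicting pairs. By (2), $\phi_T\le C\beta_0^T$. Choose $\epsilon>0$ with $\beta_0^{1-\epsilon}<\beta$. The initial term of (3) and all terms with $t\le\epsilon B$ then total $o(\beta^B)$.

*Irregular histories.* For $t>\epsilon B$, let $\mathcal E_t$ be the event that all nodes are regular and $\max_vx_v(t)\ge\mu t/(2n)$. By Lemma 8(b) and $g_u\le C$, its complement contributes at most $C\beta^{B-t}\,\mathbb E[\mathbf 1_{\mathcal E_t^c}\prod_ve^{-sx_v}]$ at time $t$.

Bound each $e^{-sx}$ by $|\Theta|\sum\pi_k^{1-s}\pi_l^s$, summed over all ordered conflicting pairs. Expanding the product and changing measure bounds the contribution by

$$C\beta^B\sum_{\mathbf p}\mathbb E_{\mathbf p}\Big[\mathbf 1_{\mathcal E_t^c}\prod_v(\beta_{\mathbf p_v}/\beta)^{b_v}\Big].$$

Here $\mathbf p$ assigns a conflicting pair to each node, votes at $v$ follow $Q_{\mathbf p_v}$, and $b_v$ counts them. The product is at most one. The analogue of $\mathcal G$ fails with probability at most $Ce^{-cB^{1/3}}$, so suppose it holds.

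Some node has at least $t/n$ votes. If its pair is not hardest, the product is at most $e^{-cB}$. Otherwise its lead is at least $\mu t/(2n)$ by Lemma 8(a). Its index was minimal just before its latest vote, so every node then had a lead of order $B$, and hence at least $cB$ votes. Now either some pair is not hardest and the product is again exponentially small, or $\mathcal E_t$ holds by Lemma 8(a). Summed over $t$, irregular histories contribute $o(\beta^B)$.

*Regular histories.* By (7), what remains is at most $(1+o(1))U_0^n\mathrm{GM}(w)\beta^B\,\mathbb E_{\mathbb Q}\Sigma+o(\beta^B)$, where

$$\Sigma=\sum_{\epsilon B<t<B}\mathbf 1_{\mathcal E_t}\sum_{u\ne A_t}g_u(y(t))\,|\omega_{B-t}(x_u(t))|.$$

Put $Z_t=y_{(n)}(t)-\mu(B-t)$. It increases by at least $\mu$ at every step, and idle nodes have $x_u-\mu(B-t)=Z_t+O(1)$.

If $B-t\le B/(8n)$, then $Z_t\ge cB$ on $\mathcal E_t$, so by (9) these terms total $o(1)$. Every other term is at most $CB^{-1/2}e^{-c|Z_t|/\sqrt B}$. Thus $\Sigma\le C$ on every path. Times with $|Z_t|\ge(A-1)\sqrt B$ contribute at most $Ce^{-cA}+o(1)$, with constants independent of $A$.

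In particular $L_w=O(\beta^B)$, so Lemma 10 applies. It gives $Z_\tau=-A\sqrt B+o_{\mathbb Q}(\sqrt B)$ and $Z_{\tau+N}=A\sqrt B+o_{\mathbb Q}(\sqrt B)$. Monotonicity of $Z$ and the equality case of (16) yield

$$\Sigma\le C_*\rho(w)/U_0^n+Ce^{-cA}+o_{\mathbb Q}(1).$$

Since $\Sigma$ is bounded, we may take expectations. Let $A\to\infty$. □

### A.7 COROLLARIES 2 AND 3

A blind policy's errors are independent of the hidden permutation. Hence $\mathrm{AM}(w)L^-_{\mathbf 1}\le\mathcal L\le\mathrm{AM}(w)L_{\mathbf 1}$. Proposition 7 gives $V_{\rm blind}(B)\sim C_*\rho(\mathbf 1)\mathrm{AM}(w)\beta^B$.

In the lattice case, the exponent in the integrand of $\rho(w)$ has mean zero, so Jensen's inequality gives $\rho(w)\ge1$. Hölder's inequality with $n$ equal exponents gives

$$\rho(w)\le\rho(\mathbf 1)=\frac{\sinh(ns\ell/2)}{ns\ell/2}\le\frac{\sinh(\ell/2)}{\ell/2}.$$

This proves Corollary 2.

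For Corollary 3, put $e_u=\mathbb P(u\text{ errs})/(C_*\beta^B)$ under the rule with weights $d$. By Proposition 7 these numbers are bounded. Every limit point satisfies $\sum_uw'_ue_u\ge\mathrm{GM}(w')$ for all positive $w'$, with equality at $w'=d$. Differentiating there gives $e_u=\mathrm{GM}(d)/(nd_u)$.

Also $L_d-L_d^-=o(\beta^B)$, so multiple errors are negligible. The true loss is therefore asymptotic to $C_*\beta^B\,\mathrm{GM}(d)\mathrm{AM}(w/d)$. Divide by $V(B)$. □

### A.8 PROPOSITION 4

Sections A.2–A.6 use the absence of periodicity only in (8). In the periodic case $S_T$ and $S_{T+1}$ occupy complementary cosets of $2\ell\mathbb Z$, so (8) holds for $\frac12(k_T+k_{T+1})$. For $m\in\{0,1\}$, replace $\phi_T$ by

$$\tilde\phi_T=\tfrac12\big(\beta^{-m}\phi_{T+m}+\beta^{-m-1}\phi_{T+m+1}\big).$$

This function is nonincreasing in $T$, has the same martingale property, and satisfies $\tilde\phi_0\ge ce^{-x}$ and $\tilde\phi_T\le C\beta_0^T$. Lemma 8 and (9) hold with $k_T$ replaced by $\frac12(k_{T+m}+k_{T+m+1})$. The proof of Proposition 7 therefore applies with terminal cost $\tilde\phi_0(\pi_u)$ in place of $\varepsilon(\pi_u)$, keeping the factors $1-\varepsilon(\pi_v)$.

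For $m=0$ we have $\tilde\phi_0\le\frac{1+\beta}{2\beta}\varepsilon$, which gives the lower bound.

For the index rule, put $L^{(k)}=\mathbb E\sum_uw_u\phi_k(\pi_u(B))$. The two choices of $m$ give

$$L^{(0)}+L^{(1)}/\beta\sim2\Lambda\sim L^{(1)}/\beta+L^{(2)}/\beta^2 .$$

Subtracting gives $L^{(2)}=\beta^2L^{(0)}+o(\Lambda)$. Since $L^{(1)}\ge L^{(2)}$, we obtain $(1+\beta)L^{(0)}\le(2+o(1))\Lambda$. Blind policies are treated as in A.7. □

### A.9 PROPOSITIONS 5 AND 6

With a verifier, the total number $Z$ of passes is $\mathrm{Bin}(B,q)$ under every policy that uses its budget. Moreover $\mathbb P(Z\le n-2)=o(\mathbb P(Z=n-1))$. When $Z=n-1$ some node errs. This costs at least one, and at least $\mathrm{AM}(w)$ on average for a blind policy.

Sampling each node until it passes makes no error when $Z\ge n$, and fails only at the last node when $Z=n-1$. With a sink last, this attains the first bound asymptotically. In any blind order it attains the second. This proves Proposition 5.

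For Proposition 6, let $e_b$ be the error of a majority of $b$ votes, averaged over $\theta$. The central limit theorem, with Hoeffding's inequality for domination, gives

$$\sqrt b\,e_b\to2\int_0^\infty\mathbb P(\mathcal N(0,1)>2z)\,dz=(2\pi)^{-1/2}.$$

No policy does better than one given $B$ votes at every node. Hence $V(B)\ge e_B(1-e_B)^{n-1}\sum_uw_u$.

For a matching blind policy, first draw $\lceil B^{0.9}\rceil$ votes per node. Give the remainder to the node with the smallest margin, and answer it from those fresh votes alone. Except with probability $O(B^{-0.6})$, all first-stage frequencies are within $B^{-0.4}$ of their means, and at most one node has $|\theta_v-\frac12|\le B^{-0.3}$. On that event, any node with a wrong or tied first-stage majority is the one selected. Each node therefore errs with probability at most $e_{B-o(B)}+O(B^{-0.6})$, and the union bound completes the proof. □
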